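# Convex Bi-Clustering without Coherence and beyond the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery in the labeled biclustering model of Lim, Chen and Xu, where every entry may have its own label distribution. Their guarantee assumes a full-rank block matrix and depends on its coherence. We give a semidefinite program that needs no condition on rank, coherence or column clusters. Suppose that the rows form clusters of size at least $K$, and that rows in different clusters differ in at least $d$ positions. Then a signal-to-noise ratio of order $n/(Kd)+\log n/\min\{K,d\}$ suffices, whereas the earlier theorem needs at least $n\log n/\min\{K,d\}^2$. On an explicit family our program recovers clusters of size $O(\log n)$, while nuclear norm regularization provably needs size $\Omega(\sqrt n)$. For sufficiently wide matrices, level $t$ of a convex hierarchy lowers the term $n/(Kd)$ to $(n/d)^{1/t}/K$. These programs tolerate a monotone adversary. Against that adversary, and in a range of parameters, the last rate is optimal up to a constant factor for low-degree polynomials.

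## 1. Introduction

Biclustering looks for groups of similar objects in two sets, such as users and items, using observations on pairs with one object from each set. In the model of Lim et al. (2015), a hidden block-constant matrix $Y^*$ puts each pair into one of two classes, and the pair emits a random label. The label distribution is only required to lie in a family attached to the class. Two rows of one cluster may therefore have very different means, and the expected data matrix need not have low rank.

The main theorem of that paper recovers $Y^*$ by nuclear norm regularization. It assumes that the block matrix has full rank, and the authors ask whether this is necessary. Its signal requirement depends on the coherence of the singular vectors.

We show that two combinatorial quantities suffice: the size $K$ of the smallest row cluster, and the least Hamming distance $d$ between distinct rows. The table lists the sufficient squared signal $E^2$, up to constants, for an $n_1\times n_2$ matrix with weights bounded by one and variance bound one. Here $n=\max\{n_1,n_2\}$, $m=\min\{K,d\}$, and $t$ is any fixed positive integer.

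| Result | Requirement on $E^2$ | Assumption |
|---|---|---|
| Lim et al. (2015), Theorem 1 | at least $n\log n/m^2$ | full row rank |
| Theorem 1 | $n/(Kd)+\log n/m$ | none |
| Theorem 2 | $(n/d)^{1/t}/K+\log n/m$ | $n_2\ge n_1^t\log n$ |

The quantity $n/(Kd)$ is the spectral threshold, at which a $K\times d$ block has the same operator norm as the noise. Theorem 1 reaches it for every block pattern, and Theorem 2 passes it by polynomial factors. We use new convex programs, and we prove that no analysis of the original program could give these results. We also prove statistical and low-degree lower bounds that match our guarantees in several regimes.

Section 2 reviews earlier work and Section 3 describes the model. Section 4 contains the programs and the results, and Section 5 discusses computation. All proofs are in the supplementary material following the references.

## 2. Related Work

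The closest work is Lim et al. (2015); see also the journal treatment in Lim et al. (2017). Convex methods for block-diagonal patterns were analyzed by Ames (2014) and Chen & Xu (2016). The latter obtain the rate of Theorem 1 for those patterns, and Theorem 2 improves on it for wide matrices. Xu et al. (2014) analyze the nuclear norm program for equal clusters in terms of the largest entry of the polar factor of $Y^*$. We do not claim that our condition is weaker than theirs on every instance. However, Theorem 4 gives instances where our program succeeds far below the point at which theirs fails.

More is known when the means are constant on blocks or have a degree-corrected form (Zhou & Amini, 2020; Ndaoud et al., 2022; Qing, 2026). For rows that are identically distributed within clusters, Giraud & Verzelen (2019) obtain a guarantee based on separation. With isotropic noise it reads $E^2\gtrsim(n_1+\sqrt{n_1n_2})/(Kd)$, up to logarithms, which is better than ours for wide matrices. These results do not cover arbitrary entry-dependent distributions or the monotone adversary of Feige & Kilian (2001). Theorem 5 shows that, for low-degree methods, their rate does not survive that adversary.

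We borrow several ideas. The constraints on our clustering variable are those of Peng & Wei (2007). Related relaxations that couple such a variable to a parameter matrix appear in Jacob et al. (2008) and Cheng et al. (2013). Our primal error decomposition is in the style of Fei & Chen (2019) and Giraud & Verzelen (2019). The hierarchy uses moment relaxations (Lasserre, 2001) and certified moment bounds (Barak et al., 2012). Such bounds were applied to mixtures by Hopkins & Li (2018) and Kothari et al. (2018), and to perturbed sparse PCA by d'Orsi et al. (2020). Buhai et al. (2023) use higher-degree certificates to beat spectral bounds for unbalanced bicliques.

Our computational lower bound combines the low-degree method (Kunisky et al., 2019) with the moment matching of Diakonikolas et al. (2017), much as d'Orsi et al. (2020) do. Brennan & Bresler (2019) showed that a monotone adversary can cause hardness in a related problem. Low-degree bounds for biclustering without an adversary are given by Luo & Gao (2024) and Even et al. (2025).

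## 3. Problem Setup

Let $Y^*\in\{\pm1\}^{n_1\times n_2}$ and $n=\max\{n_1,n_2\}\ge3$. The *row clusters* $C_1,\dots,C_r$ are the classes of identical rows, and $K_p=|C_p|$. Let $d_{ii'}$ be the Hamming distance between rows $i$ and $i'$. For positive integers $K\le n_1$ and $d\le n_2$, call $Y^*$ *$(K,d)$-separated* if every $K_p\ge K$ and every nonzero $d_{ii'}$ is at least $d$. Put $m=\min\{K,d\}$. Let $P$ be the orthogonal projection with $P_{ii'}=1/K_p$ for $i,i'\in C_p$, and zeros elsewhere.

We observe independent labels $\Lambda_{ij}\sim\mu_{ij}$. Here $\mu_{ij}\in\mathcal M$ if $Y^*_{ij}=1$, and $\mu_{ij}\in\mathcal N$ otherwise. A weight function $w$ with $|w|\le b$ gives the matrix $W_{ij}=w(\Lambda_{ij})$. Let $E>0$ and $V$ satisfy
$$Y^*_{ij}\,\mathbb E W_{ij}\ge E,\qquad \operatorname{Var}W_{ij}\le V\qquad\text{for all }i,j.$$
Thus $E$ plays the role of $\min\{E_0,E_1\}$ in Lim et al. (2015). Fix $\beta\ge1$ and write
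$$\ell=\beta\log n,\qquad \eta(s)=\sqrt{V\ell/s}+b\ell/s .$$

In Lim et al. (2015), the two classes are encoded by numbers $b_0<b_1$. The target is the expansion of an $r_1\times r_2$ block matrix $B$, with row cluster sizes $K_p$ and column cluster sizes $L_q$, whose minima are $K$ and $L$. Such a matrix is always $(K,L)$-separated. The coherences $u_1,u_2$ are the largest squared row norms of the left and right factors in the reduced SVD of $\operatorname{diag}(\sqrt{K_p})\,B\operatorname{diag}(\sqrt{L_q})$. Their Theorem 1 states that
$$\max_Y\ \langle W,Y\rangle-\lambda\|Y\|_*\qquad\text{s.t. } b_0\le Y_{ij}\le b_1 \tag{1}$$
recovers the target with probability at least $1-n^{-\beta}$, provided that $B$ has full rank and
$$E>c\left(b\ell+\sqrt{Vn\ell}\right)\max\{u_1/K,\,u_2/L\}. \tag{2}$$

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms.

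## 4. Algorithm and Main Results

Our first program has variables $X\in\mathbb R^{n_1\times n_1}$, $Y\in\mathbb R^{n_1\times n_2}$ and $Z\in\mathbb R^{n_2\times n_2}$:
$$\begin{aligned}\max\quad&\langle W,Y\rangle-\lambda\operatorname{tr}X\\ \text{s.t.}\quad&\begin{pmatrix}X&Y\\Y^\top&Z\end{pmatrix}\succeq0,\quad \operatorname{tr}Z=n_1n_2,\\ &|Y_{ij}|\le1,\quad X_{ii'}\ge0,\quad X\mathbf 1=\mathbf 1 .\end{aligned} \tag{3}$$
The intended solution $(P,Y^*,Y^{*\top}Y^*)$ is feasible, since its block matrix is the Gram matrix of the columns of $[P\ \ Y^*]$. Without the last two constraints, the penalty would be a multiple of $\|Y\|_*^2$. With them, the program becomes sensitive to Hamming distances between rows.

**Theorem 1.** *There are universal constants $c_0,c$ with the following property. Let $Y^*$ be $(K,d)$-separated, and put $\lambda_0=c_0(Vn+b^2\ell)/E$. Suppose that*
$$E\ge c\left(\sqrt{\frac{Vn}{Kd}}+\sqrt{\frac{V\ell}{m}}+\frac{b\ell}{m}\right). \tag{4}$$
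*Then $\lambda_0\le EKd/8$. With probability at least $1-n^{-\beta}$, for every $\lambda\in[\lambda_0,EKd/8]$, every solution of (3) has $Y=Y^*$ and $X=P$. The same holds if the penalty is replaced by the constraint $\operatorname{tr}X\le r$.*

The choice $\lambda=\lambda_0$ uses the label parameters $E,V,b$ and nothing about the clusters. The constrained version uses only $r$.

**Proposition 1.** *If $B$ has full rank then, after transposing if necessary, $Y^*$ is $(K,d)$-separated with $1/m\le\max\{u_1/K,u_2/L\}$. Hence (2), with a large enough constant, implies (4).*

So Theorem 1 covers every instance of the earlier theorem, and it shows that full rank is not needed for efficient recovery.

**Wide matrices.** When $n_2$ is much larger than $n_1$, higher moments of the noise can be used. Describe a candidate cluster by its indicator $z\in\{0,1\}^{n_1}$ and its row pattern $y\in\{\pm1\}^{n_2}$. Let $\mathcal P_s$ be the space of functions of such pairs $(z,y)$ that are given by polynomials of degree at most $s$. Fix an integer $t\ge1$. A linear functional $\Phi$ on $\mathcal P_{2t+4}$ is *$k$-admissible* if
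$$\Phi[f^2]\ge0\ \ (f\in\mathcal P_{t+2}),\qquad \Phi\Big[\Big(\sum_i z_i-k\Big)f\Big]=0\ \ (f\in\mathcal P_{2t+3}).$$
It relaxes the operation of summing $f$ over all clusters of size $k$. The level-$t$ program is
$$\begin{aligned}\max\quad&\langle W,Y\rangle-\lambda\operatorname{tr}X\\ \text{s.t.}\quad&\Phi_k\text{ is $k$-admissible for }k=K,\dots,n_1,\qquad \sum_k\Phi_k[z_i]=1\ \text{ for all }i,\\ &X=\sum_k\tfrac1k\Phi_k[zz^\top],\qquad Y=\sum_k\Phi_k[zy^\top].\end{aligned} \tag{5}$$

**Theorem 2.** *There are universal constants $c_0,c$ with the following property. Let $Y^*$ be $(K,d)$-separated and let $1\le t\le\log n$. Put*
$$\sigma^2=V+\frac{b^2\ell}{K},\qquad \Gamma_t=t^tn_2+\ell n_1^t,\qquad \lambda_t=EK\,\Gamma_t\Big(\frac{c_0\sigma^2}{E^2K}\Big)^t .$$
*Suppose that*
$$E\ge c\left(\frac{\sigma}{\sqrt K}\Big(\frac{\Gamma_t}{d}\Big)^{1/(2t)}+\sqrt{\frac{V\ell}{m}}+\frac{b\ell}{m}\right). \tag{6}$$
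*Then $\lambda_t\le EKd/8$. With probability at least $1-n^{-\beta}$, for every $\lambda\in[\lambda_t,EKd/8]$, every solution of (5) has $Y=Y^*$ and $X=P$. The same holds if the penalty is replaced by the constraint $\operatorname{tr}X\le r$.*

For example, take any $r\times r$ block matrix with equal cluster sizes on each side. Let $b=V=1$, let $t$ be fixed, and let $n_2\ge n_1^t\log n$. Theorem 1 asks for $E^2K\gtrsim r+\log n$, while Theorem 2 asks for
$$E^2K\gtrsim r^{1/t}+\log n .$$
At constant noise, the required cluster size drops from $n_1^{1/2}$ to $n_1^{1/(t+1)}$.

### 4.1. Optimal Weights

Let $\mathcal M=\{\mu\}$ and $\mathcal N=\{\nu\}$ with $\mu\ne\nu$, and take $w=\log(\mu/\nu)$. Let
$$I_*=-\log\min_{0\le s\le1}\sum_l\mu(l)^{1-s}\nu(l)^s$$
be the Chernoff information. For well-separated one-sided clusters, program (3) attains the statistical limit, including its constant.

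**Theorem 3.** *Fix $b$ and $\gamma\in(0,1)$, assume $|w|\le b$, and let $n\to\infty$.*

*(a) Let $Y^*$ be any $(K,d)$-separated matrix with $d/(K+n/\log n)\to\infty$. If $KI_*\ge(1+\gamma)\log(rn_2)$, then (3) with $\lambda=c(b,\gamma)\,n$ recovers $Y^*$ with probability tending to one.*

*(b) Let $r$ groups of $K$ rows have independent uniform sign patterns, and let $n_2/\log n\to\infty$. Then $Y^*$ is $(K,\lfloor n_2/3\rfloor)$-separated with probability tending to one. If $KI_*\le(1-\gamma)\log(rn_2)$, every estimator of $Y^*$ fails with probability tending to one.*

As printed, the condition in Theorem 2 of Lim et al. (2015) is eventually satisfied when $n_2\to\infty$ with $n_1$, $K$ and $L=1$ fixed. Part (b) shows that recovering $Y^*$ is then impossible, so we do not use that statement as a benchmark for wide matrices.

### 4.2. Monotonicity

Call $W'$ a *monotone modification* of $W$ if $Y^*_{ij}(W'_{ij}-W_{ij})\ge0$ for all $i,j$. It may be unbounded, and it may be chosen after seeing the labels.

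**Corollary 1.** *The recovery statements of Theorems 1, 2 and 3(a) hold, with the same probabilities, simultaneously for all monotone modifications of $W$.*

### 4.3. A Two-Label Example

The following family separates (3) from (1). Let $r=2^h$ and $n_1=rK$, and index $r$ row clusters of size $K$ by $x\in\{\pm1\}^h$. There are two groups of columns.

1. For each $a\le h$, take $\lceil n_1/h\rceil$ columns equal to $x_a$ on cluster $x$.
2. For each cluster, take $K$ columns equal to $+1$ on that cluster and $-1$ elsewhere.

Each label is $Y^*_{ij}$, flipped independently with probability $(1-\theta)/2$, where $0<\theta\le1/2$. We take $W=\Lambda$, which is proportional to the maximum likelihood weight.

**Theorem 4.** *Let $h\to\infty$. If $\theta^2K\ge c\log n$ for a universal constant $c$, then (3) with $\lambda=\lambda_0$ recovers $Y^*$ with probability tending to one. If $\theta K\le\sqrt n/5$, then with probability tending to one the true matrix is not a solution of (1) for any $\lambda\ge0$ and any $b_0<b_1$.*

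For constant $\theta$, the two cluster sizes are of order $\log n$ and $\sqrt n$. The $\pm1$ block matrix here has full rank, so the gap is not caused by rank deficiency.

### 4.4. Computational Limits

Let $\mathcal M$ consist of the unit-variance Gaussians with mean at least $\theta$, and $\mathcal N$ of those with mean at most $-\theta$, where $0<\theta\le1$. With $w=\operatorname{sign}$, our upper bounds apply with $b=V=1$ and $E=\theta/2$. A monotone modification of the labels gives one of the weights.

Let $\mathbb Q$ be the instance with $Y^*\equiv-1$ and all means equal to $-2\theta$. Say that $\mathbb P$ is *degree-$D$ indistinguishable* from $\mathbb Q$ if
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}$$
uniformly over polynomials $f$ of degree at most $D$ in the labels.

**Theorem 5.** *Fix an integer $t\ge0$. Let $n_1,n_2\to\infty$, with $\sqrt{n_1}\le K\le n_1/5$ and $\sqrt{n_2}\le d\le n_2/8$. Suppose that $D\ge1$ satisfies*
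$$\frac{d^2}{n_2}\left(\frac{(\theta^2KD)^2}{n_1}\right)^{t+1}\to0. \tag{7}$$
*If $t\ge1$, suppose also that $1\le\theta^2K\le c_t(n_2/d)^{1/t}$ for a small constant $c_t\in(0,1)$. Then some distribution $\mathbb P$ over monotonically modified instances is degree-$D$ indistinguishable from $\mathbb Q$. Under $\mathbb P$, with probability tending to one, $Y^*$ is $(K,d)$-separated and has three row clusters. For $t=0$ no modification is used.*

An algorithm that recovers all $(K,d)$-separated matrices would distinguish $\mathbb P$ from $\mathbb Q$. Theorem 5 concerns polynomials, so it is evidence of hardness for general algorithms and not a proof of it. It has two consequences.

*Square matrices.* The case $t=0$ is a standard spiked-matrix calculation, and it applies when $\theta^2\ll\sqrt{n_1n_2}/(DKd)$. For $n_1\asymp n_2$ and polylogarithmic $D$, this matches Theorem 1 up to polylogarithmic factors, with no adversary.

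*Wide matrices.* Fix $t\ge1$ and $\gamma>0$. Let $K,d$ be as in Theorem 5, with
$$n_1^t\log n\le n_2\le n_1^{t+1-\gamma}(d/n_2)^{2/t},\qquad d\le n_2/\log^t n. \tag{8}$$
The first term of (6) then dominates up to constants, so Theorem 2 succeeds when $\theta^2K\ge C_t(n_2/d)^{1/t}$. At $\theta^2K=c_t(n_2/d)^{1/t}$ and $D=n_1^{\gamma/(4t+4)}$, the left side of (7) is at most $n_1^{-\gamma/2}$. Thus the upper and lower bounds match up to a constant factor, even against polynomially large degree.

We do not determine the threshold for wide matrices outside (8), or for wide matrices without the adversary.

## 5. Implementation

Program (3) has one semidefinite block of order $n_1+n_2$. Its other constraints form a product of a box, simplices and a hyperplane, so an ADMM iteration needs one eigendecomposition and elementary projections. Program (5) has at most $n_1$ semidefinite blocks of order $n^{O(t)}$, so its size is polynomial for fixed $t$.

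Exact optimization is unnecessary. In Theorems 1 and 2, the proofs show that the objective of any feasible point is below the optimum by at least $(E/8)\|Y-Y^*\|_1$. A feasible point with gap less than $E/8$ therefore has $\operatorname{sign}Y=Y^*$. We report no experiments.

# Supplementary Material

The letter $C$ denotes a universal constant that may change between lines, and subscripts indicate its dependence on parameters. We write $A_i$ for a row and $A^j$ for a column of a data matrix $A$. Put
$$N=W-\mathbb EW,\qquad \tilde N=(I-P)N,\qquad H=W-\tilde N=\mathbb EW+PN.$$

## A. A Deterministic Criterion

For a feasible point of (3), define
$$\delta=\|Y-Y^*\|_1=n_1n_2-\langle Y,Y^*\rangle,\qquad S=\sum_{i,i'}X_{ii'}d_{ii'},$$
$$\tau=\operatorname{tr}((I-P)X),\qquad R=Y-XY^*.$$
The numbers $\delta,S,\tau$ are nonnegative.

**Lemma 1.** *Every feasible point of (3) satisfies*
$$S\le\delta,\qquad \|(I-P)R\|_*\le\sqrt{2\tau\delta},\qquad \operatorname{tr}X-r\ge\tau-\frac{\delta}{Kd}.$$

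*Proof.* Factor the semidefinite block matrix, so that $X=FF^\top$, $Y=FG^\top$ and $Z=GG^\top$. Since $\langle Y^*_i,Y^*_{i'}\rangle=n_2-2d_{ii'}$ and $X\mathbf1=\mathbf1$, we have $\langle X,Y^*Y^{*\top}\rangle=n_1n_2-2S$. Therefore
$$\|G^\top-F^\top Y^*\|_F^2=\operatorname{tr}Z-2\langle Y,Y^*\rangle+\langle X,Y^*Y^{*\top}\rangle=2\delta-2S.$$
This proves the first claim. Next, $R=F(G^\top-F^\top Y^*)$ and $\|(I-P)F\|_F^2=\tau$. The second claim follows from $\|AA'\|_*\le\|A\|_F\|A'\|_F$. Finally, since $X$ is nonnegative with unit row sums,
$$r-\operatorname{tr}(PX)=\sum_p\frac1{K_p}\sum_{i\in C_p,\ i'\notin C_p}X_{ii'}\le\frac{S}{Kd}\le\frac\delta{Kd}.$$
Together with $\operatorname{tr}X=\tau+\operatorname{tr}(PX)$, this gives the third claim. ∎

**Lemma 2.** *Let $\epsilon>0$ and $0<\lambda\le\epsilon Kd/4$. Suppose that*

- *(A) $Y^*_{ij}H_{ij}\ge\epsilon$ for all $i,j$;*
- *(B) $\langle\tilde N_i,Y^*_{i'}-Y^*_i\rangle\le\epsilon d_{ii'}/4$ for all $i,i'$.*

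*Consider a feasible point of (3) for which*

- *(C) $\langle\tilde N,R\rangle\le\epsilon\delta/4+\lambda\tau/2$.*

*Then*
$$\langle W,Y-Y^*\rangle-\lambda(\operatorname{tr}X-r)\le-\frac{\epsilon\delta}4-\frac{\lambda\tau}2, \tag{9}$$
*and the right side is negative unless $(X,Y)=(P,Y^*)$. Moreover, (C) holds at every feasible point if $\lambda\ge4\|N\|^2/\epsilon$.*

*Proof.* Decompose
$$\langle W,Y-Y^*\rangle=\langle H,Y-Y^*\rangle+\langle\tilde N,XY^*-Y^*\rangle+\langle\tilde N,R\rangle .$$
The box constraint gives $Y_{ij}-Y^*_{ij}=-Y^*_{ij}|Y_{ij}-Y^*_{ij}|$, so by (A) the first term is at most $-\epsilon\delta$. The second term equals $\sum_{i,i'}X_{ii'}\langle\tilde N_i,Y^*_{i'}-Y^*_i\rangle$, which is at most $\epsilon S/4\le\epsilon\delta/4$. The third is bounded by (C). Lemma 1 gives $-\lambda(\operatorname{tr}X-r)\le-\lambda\tau+\epsilon\delta/4$. Adding these bounds proves (9).

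If $\delta=\tau=0$, then $Y=Y^*$ and $S=0$. So $X$ vanishes between different clusters, and its unit row sums give $XP=P$. Also $\tau=0$ and $X\succeq0$ give $X(I-P)=0$. Hence $X=P$.

For the last statement, Lemma 1 gives
$$\langle\tilde N,R\rangle=\langle N,(I-P)R\rangle\le\|N\|\sqrt{2\tau\delta}\le\epsilon\delta/4+2\|N\|^2\tau/\epsilon .\qquad∎$$

## B. Proofs of Theorem 1 and Proposition 1

**Lemma 3.** *With probability at least $1-n^{-\beta}/2$, all of the following hold:*

1. $\|PN\|_\infty\le C\eta(K)$;
2. $|\langle\tilde N_i,Y^*_{i'}-Y^*_i\rangle|\le C\eta(d)\,d_{ii'}$ *for all $i,i'$;*
3. $\|N\|^2\le C(Vn+b^2\ell)$;
4. $\|N^j\|^2\le C(Vn_1+b^2\ell)$ *for all $j$.*

*Proof.* The entries of $N$ are independent and centered, with variance at most $V$ and absolute value at most $2b$. Each entry of $PN$ averages at least $K$ of them. Bernstein's inequality and a union bound give item 1.

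The vector $Y^*_{i'}-Y^*_i$ is either zero or has $d_{ii'}\ge d$ nonzero entries, each $\pm2$. Bernstein's inequality gives $|\langle N_l,Y^*_{i'}-Y^*_i\rangle|\le C\eta(d)d_{ii'}$ for all of the at most $n^3$ triples $(l,i,i')$. Since $\tilde N_i$ is $N_i$ minus an average of rows of $N$, item 2 follows.

For item 3 we use Bandeira & van Handel (2016, Corollary 3.12 and Remark 3.13). Let $A$ be a symmetric matrix of order $s$ with independent centered entries on and above the diagonal. If the entries are bounded by $a_*$ and the variances in each row sum to at most $a^2$, then
$$\Pr(\|A\|\ge Ca+x)\le s\exp(-x^2/(Ca_*^2)).$$
Apply this to the symmetric dilation of $N$, with $s\le2n$, $a^2=Vn$, $a_*=2b$ and $x=Cb\sqrt\ell$.

Item 4 is Bernstein's inequality for the variables $N_{ij}^2\le4b^2$, whose means are at most $V$ and whose variances are at most $4b^2V$. For $C$ large, each item fails with probability at most $n^{-\beta}/8$. ∎

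*Proof of Theorem 1.* Take $\epsilon=E/2$ and work on the event of Lemma 3. Choose $c_0$ so that item 3 gives $\lambda_0\ge4\|N\|^2/\epsilon$. For $c$ large, (4) and items 1 and 2 give (A) and (B). Since $b\sqrt{\ell/(Kd)}\le b\ell/m$, condition (4) also gives $\lambda_0\le EKd/8$.

By Lemma 2, (9) holds at every feasible point. Its left side is the objective minus the objective of the intended solution, which proves the penalized statement. If $\operatorname{tr}X\le r$, then $\langle W,Y-Y^*\rangle$ is at most the left side of (9), which proves the constrained statement. ∎

*Proof of Proposition 1.* After transposing, assume that $B$ has rank $r_1\le r_2$. Its rows are then distinct. The left singular factor is a square orthogonal matrix, so $u_1=1$.

Let $\Pi$ project onto the row space of the $(b_0,b_1)$-encoded target. For a column $j$ in column cluster $q$, the entry $\Pi_{jj}$ is the squared norm of row $q$ of the right singular factor, divided by $L_q$. Hence $\Pi_{jj}\le u_2/L$.

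If $r_1\ge2$, let $d$ be the least distance between distinct rows, and let $x$ be the difference of a closest pair. It has $d$ nonzero entries of equal absolute value. For $j$ in its support,
$$x_j^2=\langle\Pi e_j,x\rangle^2\le\Pi_{jj}\,d\,x_j^2,$$
so $1/d\le u_2/L$. If $r_1=1$, take $d=n_2$; the same bound follows from $\operatorname{tr}\Pi=1$. Thus $1/m\le\max\{u_1/K,u_2/L\}$. Finally, both square roots in (4) are at most $\sqrt{Vn\ell}/m$. ∎

## C. Proof of Theorem 2

Let $y^{(p)}$ be the row pattern of $C_p$. The functionals $\Phi_k[f]=\sum_{p:K_p=k}f(\mathbf1_{C_p},y^{(p)})$ are feasible for (5), and they give $(X,Y)=(P,Y^*)$.

Every feasible point of (5) yields a feasible point of (3), with $Z=\sum_kk\,\Phi_k[yy^\top]$. Indeed, the block matrix is a sum of moment matrices of $(z/\sqrt k,\sqrt k\,y)$, so it is semidefinite. The size and covering constraints give $X\mathbf1=\mathbf1$ and $\sum_kk\,\Phi_k[1]=n_1$, so $\operatorname{tr}Z=n_1n_2$. The functions $z_iz_{i'}$ and $z_i(1\pm y_j)/2$ equal their own squares, which gives $X_{ii'}\ge0$ and $|Y_{ij}|\le1$.

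It therefore remains to establish (C) under the weaker condition (6). Write $v=(I-P)z$, so that
$$\tau=\sum_k\tfrac1k\Phi_k[\|v\|^2].$$

**Lemma 4.** *Let $\Phi$ be $k$-admissible, and let $q$ be a monomial in $v$ of degree at most $t-1$. Then*
$$\Phi[q^2v_i^2]\le\Phi[q^2],\qquad \Phi[\|v\|^{2s}]\le k^{s-1}\Phi[\|v\|^2]\quad(1\le s\le t).$$

*Proof.* For $i\in C_p$, the coordinate $v_i$ is the average of $z_i-z_{i'}$ over $i'\in C_p$. Hence
$$1-v_i^2=\frac1{K_p}\sum_{i'\in C_p}\Big(\big[1-(z_i-z_{i'})^2\big]+(z_i-z_{i'}-v_i)^2\Big).$$
The bracketed function takes values in $\{0,1\}$, so it is its own square. Thus $q^2(1-v_i^2)$ is a sum of squares of elements of $\mathcal P_{t+1}$, which proves the first inequality.

Next, $\sum_iz_i=\|v\|^2+\|Pz\|^2$, so $\Phi[q^2\|v\|^2]\le k\,\Phi[q^2]$. Since $\|v\|^{2(s-1)}$ is a sum of squared monomials, the second inequality follows by induction. ∎

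**Lemma 5.** *With probability at least $1-n^{-\beta}$, the event of Lemma 3 occurs and, for every $k\ge K$ and every $k$-admissible $\Phi$,*
$$\sum_j\Phi[\langle N^j,v\rangle^{2t}]\le A\,k^{t-1}\Phi[\|v\|^2],\qquad\text{where }A=(C\sigma^2)^t\,\Gamma_t .$$

*Proof.* We first bound the expectation for a fixed $\Phi$, and then obtain a bound uniform in $\Phi$.

*Step 1.* The function $\phi(x)=\Phi[\langle x,v\rangle^{2t}]$ is nonnegative. It is convex, because its second derivative in direction $x'$ is
$$2t(2t-1)\,\Phi\big[(\langle x,v\rangle^{t-1}\langle x',v\rangle)^2\big]\ge0 .$$
By Jensen's inequality, $\mathbb E\phi(N^j)\le\mathbb E\phi(\xi)$, where $\xi$ is $N^j$ minus an independent copy. The coordinates of $\xi$ are independent and symmetric, with $|\xi_i|\le2b$ and $\mathbb E\xi_i^2\le2V$.

Expand $\langle\xi,v\rangle^{2t}$ as a sum over words of $2t$ indices. Only words in which every index appears an even number of times survive the expectation. Consider such a word with index set $J$ of size $s$. By Lemma 4 it contributes at most
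$$(2V)^s(2b)^{2t-2s}\,\Phi\Big[\prod_{i\in J}v_i^2\Big].$$
There are at most $s^{2t}$ words for each $J$. Also
$$\sum_{|J|=s}\Phi\Big[\prod_{i\in J}v_i^2\Big]\le\frac{\Phi[\|v\|^{2s}]}{s!},\qquad \frac{s^{2t}}{s!}\le(et)^s\,t^{2(t-s)}.$$
Using Lemma 4 again, together with $t\le\ell$ and $k\ge K$, we obtain
$$\mathbb E\phi(N^j)\le\frac{\Phi[\|v\|^2]}k\big(2etVk+4t^2b^2\big)^t\le(6t\sigma^2)^tk^{t-1}\Phi[\|v\|^2]. \tag{10}$$

*Step 2.* Since $K\le n_1$, item 4 of Lemma 3 gives $\|N^j\|^2\le\rho:=C\sigma^2n_1$ for all $j$. Define independent matrices of order $n_1^t$ by
$$T_j=\rho^{-t}\,(N^j)^{\otimes t}\big((N^j)^{\otimes t}\big)^\top\,\mathbf1\{\|N^j\|^2\le\rho\}.$$
Then $0\preceq T_j\preceq I$, so $\log\mathbb Ee^{T_j}\preceq\mathbb Ee^{T_j}-I\preceq2\,\mathbb ET_j$.

We use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric $M$ and a random symmetric $T$,
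$$\mathbb E\operatorname{tr}e^{M+T}\le\operatorname{tr}e^{M+\log\mathbb Ee^T}.$$
Applying it to each $T_j$ in turn gives $\mathbb E\operatorname{tr}\exp\sum_j(T_j-2\mathbb ET_j)\le n_1^t$. By Markov's inequality, except with probability $n_1^te^{-4t\ell}\le n^{-\beta}/2$,
$$\sum_jT_j\preceq2\sum_j\mathbb ET_j+4t\ell\,I .$$

This event does not involve $\Phi$. For any admissible $\Phi$, take the inner product of both sides with the semidefinite matrix $\rho^t\,\Phi[v^{\otimes t}(v^{\otimes t})^\top]$. On the event of Lemma 3, the left side becomes $\sum_j\phi(N^j)$. Since $\phi\ge0$, the truncated expectations on the right are bounded by (10). Hence
$$\sum_j\phi(N^j)\le2n_2(6t\sigma^2)^tk^{t-1}\Phi[\|v\|^2]+4t\ell\rho^t\,\Phi[\|v\|^{2t}].$$
Lemma 4 and $4t\le4^t$ complete the proof. ∎

*Proof of Theorem 2.* Work on the event of Lemma 5, with $\epsilon=E/2$. For $c$ large, (A) and (B) hold as before. Put
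$$a=\epsilon/4,\qquad g_j=\langle N^j,v\rangle=\sum_i\tilde N_{ij}z_i,\qquad \chi_{lj}=\frac{1-Y^*_{lj}y_j}2\in\{0,1\}.$$
The constraints of (5) give
$$\delta=2\sum_{k,l,j}\Phi_k[z_l\chi_{lj}],\qquad R_{ij}=\sum_{k,l}\tfrac1k\Phi_k[z_iz_l(y_j-Y^*_{lj})].$$
Since $y_j-Y^*_{lj}=-2Y^*_{lj}\chi_{lj}$, it follows that
$$\langle\tilde N,R\rangle=2a\sum_{k,l,j}\Phi_k[z_l\chi_{lj}\,x_{klj}],\qquad x_{klj}=-\frac{Y^*_{lj}\,g_j}{ak}.$$

Dropping subscripts, we have the identity
$$z\chi+zx^{2t}-z\chi x=z\chi\,(1-x+x^{2t})+z(1-\chi)\,x^{2t}.$$
The univariate polynomial $1-x+x^{2t}$ is nonnegative, so it is a sum of squares of polynomials of degree at most $t$. The functions $z\chi$ and $z(1-\chi)$ equal their own squares, and $x$ has degree one. So the right side is a sum of squares of elements of $\mathcal P_{t+2}$, and $\Phi_k$ is nonnegative on it.

Now sum over $k,l,j$, and use the size constraint to replace $\sum_lz_l$ by $k$. With Lemma 5 and $k\ge K$, this gives
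$$\begin{aligned}\langle\tilde N,R\rangle&\le a\delta+2a\sum_kk\,(ak)^{-2t}\sum_j\Phi_k[g_j^{2t}]\\&\le a\delta+2a^{1-2t}A\sum_kk^{1-t}\,\frac{\Phi_k[\|v\|^2]}k\\&\le a\delta+\frac{2aKA}{(a^2K)^t}\,\tau .\end{aligned}$$
As $a=E/8$, condition (C) holds whenever $\lambda\ge\frac12EKA\,(64/(E^2K))^t$. This is true for $\lambda\ge\lambda_t$ if $c_0$ is large enough.

Finally, (6) gives $\lambda_t\le EKd\,(c_0/c^2)^t\le EKd/8$ once $c^2\ge8c_0$. So (9) holds at every feasible point of (5), and we conclude as in Theorem 1. ∎

## D. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $\psi(s)=\mathbb E_\mu e^{-sw}=\mathbb E_\nu e^{(1-s)w}$. This function is strictly convex and equals one at $s=0$ and $s=1$. So its minimum $e^{-I_*}$ is attained at some $s_*\in(0,1)$. Since $|w|\le b$,
$$\tfrac14e^{-b}\,\mathbb E_\mu w^2\le\mathbb E_\mu(1-e^{-w/2})^2=2\big(1-\psi(\tfrac12)\big)\le2I_* .$$
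By symmetry the same bound holds for $\mathbb E_\nu w^2$, so we may take $V=8e^bI_*$.

(a) Take $\beta=1$ and $\epsilon=\gamma I_*/4$. The means are now constant within clusters, so $H=PW$. For $i\in C_p$, the Chernoff bound with parameter $s_*$ or $1-s_*$ gives
$$\Pr(Y^*_{ij}H_{ij}<\epsilon)\le e^{-(1-\gamma/4)K_pI_*}.$$
There are $rn_2$ distinct such events, so (A) fails with probability at most $(rn_2)^{-\gamma/2}$.

For large $n$ we have $n_2\ge d\ge n/\log n$, and so $KI_*\ge\frac12\log n$. Thus $\log n/(dI_*)\le2K/d\to0$. This gives $\eta(d)=o(I_*)$, and Lemma 3 yields (B).

Since $nI_*\ge KI_*\ge\frac12\log n$, Lemma 3 also gives $\|N\|^2\le C_bnI_*$. Hence $\lambda=c(b,\gamma)n\ge4\|N\|^2/\epsilon$ for a suitable constant. Finally, $\epsilon Kd\ge\gamma d\log n/8$, so $\lambda\le\epsilon Kd/4$ for large $n$. Lemma 2 applies.

(b) Separation follows from Hoeffding's inequality and a union bound over pairs of groups. For the lower bound, reveal the groups to the estimator. It then faces $rn_2$ independent tests of $\mu^{\otimes K}$ against $\nu^{\otimes K}$, each with a uniform prior.

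Let $\pi=e^{I_*}\mu^{1-s_*}\nu^{s_*}$, a probability distribution. Since $\psi'(s_*)=0$, we have $\mathbb E_\pi w=0$. Since $I_*\le b$, we have $\pi\le e^{2b}\mu$, and so $\mathbb E_\pi w^2\le8e^{3b}I_*$. Let $\Sigma$ be the sum of the $K$ weights in one test. By Jensen's inequality, the Bayes error $p_e$ of that test satisfies
$$2p_e=\sum\min\{\mu^{\otimes K},\nu^{\otimes K}\}\ge e^{-KI_*}\,\mathbb E_{\pi^{\otimes K}}e^{-|\Sigma|}\ge e^{-KI_*-C_b\sqrt{KI_*}}.$$
For large $n$ this is at least $(rn_2)^{-1+\gamma/2}$. The optimal probability of deciding all tests correctly is $(1-p_e)^{rn_2}$, which tends to zero. ∎

*Proof of Corollary 1.* The box constraint gives $\langle W'-W,Y-Y^*\rangle\le0$ for every monotone modification $W'$. So (9) remains true with $W'$ in place of $W$. ∎

## E. Proof of Theorem 4

Here $2n_1\le n=n_2\le3n_1$. We may take $E=\theta$, $b=V=1$ and $d=\lceil n_1/h\rceil\ge K$. Then $n/(Kd)\le3h/K$ and $h\le\log_2n$, so the first claim follows from Theorem 1.

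For the second claim, let $Y^\circ$ be the $(b_0,b_1)$-encoding of $Y^*$, and put $g=b_1-b_0$. Let $F$ be the indicator matrix of the $+1$ entries in the second group of columns. It has $r$ nonzero singular values, all equal to $K$. Let $f$ be the number of flipped labels. By Hoeffding's inequality, with probability tending to one,
$$\langle W,F\rangle\le\theta rK^2+rK,\qquad f\ge n_1n_2/5 .$$
This event does not depend on $\lambda,b_0,b_1$. Suppose that it occurs and that $Y^\circ$ solves (1).

*Upper bound on $\lambda$.* The feasible matrix $Y'=Y^\circ-gF$ has at most $h+1$ distinct columns, so its rank is at most $h+1$. Let $U_1,U_2$ be its reduced singular factors. The subgradient inequality for the nuclear norm gives
$$\|Y^\circ\|_*-\|Y'\|_*\ge g\langle U_1U_2^\top,F\rangle+g\big\|(I-U_1U_1^\top)F(I-U_2U_2^\top)\big\|_* .$$
The inner product is at least $-(h+1)K$. Each of the two projections changes $F$ by at most $(h+1)K$ in nuclear norm. So the right side is at least $gK(r-3h-3)\ge grK/2$ for $h\ge6$. Optimality of $Y^\circ$ gives $g\langle W,F\rangle\ge\lambda grK/2$, and hence
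$$\lambda\le2\theta K+2 .$$

*Lower bound on $\lambda$.* Let $Y''$ equal $b_1$ where $W=1$ and $b_0$ where $W=-1$. Then $\langle W,Y''-Y^\circ\rangle=gf$, while
$$\|Y''-Y^\circ\|_*\le\sqrt{n_1}\,\|Y''-Y^\circ\|_F=g\sqrt{n_1f}.$$
Optimality of $Y^\circ$ forces $\lambda\ge\sqrt{f/n_1}\ge\sqrt{n/5}$.

If $\theta K\le\sqrt n/5$, the two bounds contradict each other for large $n$, because $2/5<1/\sqrt5$. ∎

## F. Proof of Theorem 5

Let $\varphi$ be the standard Gaussian density, and let $\mathsf h_s$ be the orthonormal Hermite polynomials. We use two standard identities. For a standard Gaussian scalar $g$, a standard Gaussian vector $x$ and unit vectors $a,a'$,
$$\mathbb E\,\mathsf h_s(g+\alpha)=\frac{\alpha^s}{\sqrt{s!}},\qquad \mathbb E\,\mathsf h_s(\langle x,a\rangle)\,\mathsf h_{s'}(\langle x,a'\rangle)=\mathbf1\{s=s'\}\,\langle a,a'\rangle^s .$$
Put $k=4K$, $\kappa=2d/n_2\le1/4$ and $\alpha=3\theta\sqrt k$.

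**A density that matches Gaussian moments.** Let $q$ be the even polynomial of degree at most $2t$ with
$$\int_{-1}^1q=0,\qquad \int_{-1}^1q\,\mathsf h_{2s}=-\frac{2\kappa\alpha^{2s}}{\sqrt{(2s)!}}\quad(1\le s\le t).$$
It exists and is unique, because $\mathsf h_0,\mathsf h_2,\dots,\mathsf h_{2t}$ have an invertible Gram matrix in $L^2[-1,1]$. For $t=0$ it is zero. For $t\ge1$ we have $\alpha\ge1$, and so
$$\sup_{[-1,1]}|q|\le C_t\kappa\alpha^{2t}\le2C_t(36c_t)^t\le\varphi(1)/2$$
when $c_t$ is small. Therefore
$$\varphi_0=\varphi+\frac{q\,\mathbf1_{[-1,1]}}{1-2\kappa}$$
is a probability density that agrees with $\varphi$ outside $[-1,1]$. Define
$$\varphi_1(x)=\kappa\varphi(x-\alpha)+\kappa\varphi(x+\alpha)+(1-2\kappa)\varphi_0(x),\qquad a_s=\int\mathsf h_s\,\varphi_1 .$$
Then $a_0=1$, and $a_s=0$ if $s$ is odd or $1\le s\le2t+1$. Since $\int_{-1}^1|\mathsf h_s|\le1/\varphi(1)$, we also have
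$$|a_s|\le C_t\,\kappa\,\alpha^s\qquad(s\ge2t+2). \tag{11}$$

**The planted distribution.** Draw $u$ uniformly from the vectors in $\{0,\pm1\}^{n_1}$ with $k$ nonzero entries, and put $\bar u=u/\sqrt k$. Draw independent $\omega_j\in\{0,\pm1\}$ with $\Pr(\omega_j=1)=\Pr(\omega_j=-1)=\kappa$. Set $Y^*_{ij}=1$ exactly when $u_i\omega_j=1$.

With probability tending to one, each of the three values of $u_i$ occurs at least $K$ times, and each sign of $\omega_j$ occurs at least $d$ times. Then $Y^*$ has three row clusters and is $(K,d)$-separated.

Let $G$ have independent standard Gaussian entries, and put $g_j=\langle G^j,\bar u\rangle$. If $t\ge1$, $\omega_j=0$ and $|g_j|\le1$, draw $g_j'$ independently from $\varphi_0$ conditioned on $[-1,1]$, and set $\zeta_j=g_j'-g_j$. Otherwise set $\zeta_j=0$. Define the labels by
$$\Lambda^j=-2\theta\mathbf1+G^j+(\alpha\omega_j+\zeta_j)\,\bar u .$$
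Entrywise,
$$\Lambda_{ij}-G_{ij}=-2\theta+3\theta u_i\omega_j+\frac{\zeta_ju_i}{2\sqrt K}.$$
This equals $\theta$ when $Y^*_{ij}=1$. Otherwise it is at most $-\theta$, because $|\zeta_j|\le2$, and $1/\sqrt K\le\theta$ when $t\ge1$. So $\Lambda$ is a monotone modification of the instance $\theta Y^*+G$. For $t=0$, given $u$ and $\omega$, the matrix $\Lambda$ is itself an instance of the model. Let $\mathbb P$ be the law of $\Lambda$.

**The low-degree norm.** Given $u$, the vectors $x_j=\Lambda^j+2\theta\mathbf1$ are independent. Each has density $\varphi_1$ along $\bar u$, and is independently standard Gaussian on the orthogonal complement. Since $\varphi_1/\varphi\in L^2(\varphi)$, the likelihood ratio is
$$\frac{d\mathbb P}{d\mathbb Q}=\mathbb E_u\prod_j\sum_sa_s\,\mathsf h_s(\langle x_j,\bar u\rangle).$$
Let $\Psi$ be the squared $L^2(\mathbb Q)$ norm of its projection onto polynomials of degree at most $D$. With $u'$ an independent copy of $u$,
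$$\Psi=\sum_{s_1+\dots+s_{n_2}\le D}\Big(\prod_ja_{s_j}^2\Big)\,\mathbb E\langle\bar u,\bar u'\rangle^{s_1+\dots+s_{n_2}} .$$

Let $T$ be the size of the intersection of the supports of $u$ and $u'$. Its $j$-th factorial moment is at most $(k^2/n_1)^j$. An $s$-element set has at most $\binom sj s^{s-j}$ partitions into $j$ blocks, so $\mathbb ET^s\le(k^2/n_1+s)^s$. Given $T$, the inner product $\langle u,u'\rangle$ is a sum of $T$ independent signs, whose $2s$-th moment is at most $(2s-1)!!\,T^s\le(sT)^s$. As $k^2\ge n_1$, for $2\le2s\le D$ we get
$$\mathbb E\langle\bar u,\bar u'\rangle^{2s}\le\Big(\frac{s(s+1)}{n_1}\Big)^s\le\Big(\frac{D^2}{n_1}\Big)^s .$$

Only even $s_j$ contribute to $\Psi$. Insert the last bound, drop the restriction on the total degree, and apply (11). With $\varrho=\alpha^4D^2/n_1$, this gives
$$1\le\Psi\le\Big(1+C_t\kappa^2\sum_{s\ge t+1}\varrho^s\Big)^{n_2}.$$
Since $d^2\ge n_2$ and $\alpha^2=36\theta^2K$, condition (7) implies $\varrho\to0$ and $n_2\kappa^2\varrho^{t+1}\to0$. Hence $\Psi\to1$. By the Cauchy–Schwarz inequality, every polynomial $f$ of degree at most $D$ satisfies
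$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\sqrt{\Psi-1}\,\sqrt{\operatorname{Var}_{\mathbb Q}f}.\qquad∎$$
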